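# Exact convergence rates of Putinar's emptiness certificate, with an application to the covering problem

Claude

*Autonomous unpublished manuscript*

Birgin, Gómez, Haeser, Mito and Viana model the covering of a semialgebraic set by balls through a Putinar certificate that the uncovered region is empty. We determine the order of the degree that such certificates need, for each fixed system. Suppose that polynomials $g_j$ in $n$ variables generate an archimedean quadratic module and that the system $p_i>0$, $g_j\ge0$ has no solution. As $\varepsilon\to0$, the least degree of a certificate that $\{p_i\ge\varepsilon,\ g_j\ge0\}$ is empty is either bounded or of exact order $(\log(1/\varepsilon))^{1/k}$, for an integer $1\le k\le 2n-2$. This integer is given by finitely many sign conditions on a resolution of singularities. Consequently, the error of the covering model at level $d$ is either eventually zero or $\exp(-\Theta(d^k))$. This holds for fixed centers, and for free centers when there are finitely many optimal coverings. Every $k$ in the stated range occurs, already with one ball.

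**Keywords:** Covering Problem, Positivstellensatz, Degree Bounds, Semidefinite Programming, Resolution of Singularities.

## 1 Introduction

A model of the covering problem that needs no discretization was proposed by Birgin, Gómez, Haeser, Mito and Viana [4]. Let $V=\{x\in\mathbb R^n\mid g_1(x)\ge0,\dots,g_v(x)\ge0\}$, where the $g_j$ generate an archimedean quadratic module. By Putinar's theorem, the open balls with centers $c_1,\dots,c_m$ and squared radius $r$ cover $V$ exactly when
$$-1=s_0+\sum_{i=1}^m s_i\,(\|x-c_i\|^2-r)+\sum_{j=1}^v s_{m+j}\,g_j \tag{1}$$
for some sums of squares (s.o.s.) $s_i$. Minimizing $r$ subject to (1) and $\deg s_i\le2d$ is a nonlinear semidefinite program, whose value $r_d$ decreases to the optimal squared radius $r^\star$. The values computed in [4] decreased slowly, and the unknown size of the required degree was named as a possible cause.

Degree bounds have mostly been studied for a different task: representing $f+\varepsilon$ in the quadratic module, where $f\ge0$ on $V$. Nie and Schweighofer [13] gave an exponential bound in $1/\varepsilon$, Baldi and Mourrain [1] a polynomial one, and Baldi and Slot [2] a lower bound on the hypercube. In 2026, Blomenhofer et al. [5] and Zhao and Gan [21] found the worst-case order $\varepsilon^{-1/2}\log^2(1/\varepsilon)$. These upper bounds also apply to (1), by treating $r$ as a variable. Finite convergence is known under optimality conditions [12]. Stengle's certificate, which allows products of constraints, has a degree bound independent of $\varepsilon$ [10].

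In this work we find the rate of each individual instance. For fixed centers, the error of (1) is eventually zero or has exactly one of the orders
$$e^{-\Theta(d)},\quad e^{-\Theta(d^2)},\quad\dots,\quad e^{-\Theta(d^{2n-2})}.$$
All of these occur. The same list is valid for free centers when there are finitely many optimal coverings. It is also valid for every archimedean polynomial optimization problem, if bounds are certified by the emptiness of sublevel sets. The constants depend on the system and are not explicit.

The closest quantitative work is [21], where products of constraints are removed from a Stengle certificate by Newman-type multipliers [11] of logarithmic degree. That step is near to the case $k=1$ of our upper bound. To our knowledge, the faster rates and the classification are new. The qualitative background is the local-global principle of Bröcker and Prestel [7, 14]. Jacobi and Prestel [9] applied it to quadratic modules, and Schülting [19] studied it on smooth models. Our exponent measures how deeply the obstructions in that principle are nested. The lower bound uses the classical maximal term of a power series. The upper bound reweights moment functionals, a technique of Barak, Kothari and Steurer [3], and uses a spherical average as in [17].

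Section 2 collects the tools, and Section 3 defines the exponent and states the main theorem. Sections 4 and 5 prove it. Section 6 treats the covering problem, Section 7 realizes all the exponents, and Section 8 concludes.

**Notation:** $\mathbb R[x]:=\mathbb R[x_1,\dots,x_n]$. $Q_d(q_1,\dots,q_\eta)$ is the set of sums $s_0+\sum s_iq_i$ with each $s_i$ an s.o.s. of degree at most $2d$, and $Q(\cdot):=\bigcup_dQ_d(\cdot)$. The module $Q(g)$ is *archimedean* if it contains $R-\|x\|^2$ for some $R$. $[a]_+:=\max\{0,a\}$. For a tuple of functions, $\|F\|_S:=\max_j\sup_S|F_j|$. The positive constants $c,C$ may change from line to line and never depend on $d$ or $\varepsilon$.

## 2 Preliminaries

Fix nonzero polynomials $p_1,\dots,p_m,g_1,\dots,g_v$, with $m\ge1$, such that
$$Q(g)\text{ is archimedean}\quad\text{and}\quad\{x\mid p_i(x)>0\ \forall i,\ g_j(x)\ge0\ \forall j\}=\emptyset. \tag{2}$$
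We study
$$D(\varepsilon):=\min\{d\mid -1\in Q_d(p_1-\varepsilon,\dots,p_m-\varepsilon,g)\},\qquad\varepsilon>0.$$
This function is nonincreasing, and it is finite by the first of the following known results.

**Theorem 2.1** (Putinar [16], Stengle [20]). *(i) If $Q(g)$ is archimedean, it contains every polynomial that is positive on $\{g\ge0\}$.*

*(ii) If $f_1>0,\dots,f_r>0$ have no common solution on the real zero set of an ideal $\mathfrak a$, then $(f_1\cdots f_r)^{2b}+\sum_Js_J\prod_{j\in J}f_j\in\mathfrak a$ for some integer $b\ge0$ and s.o.s. $s_J$, $J\subseteq\{1,\dots,r\}$.*

**Theorem 2.2** (Bernstein–Walsh inequality, Sadullaev [18]). *Let $Z$ be an irreducible nonsingular real algebraic set, and let $B\subseteq Z$ be compact with nonempty interior in $Z$. Let $K$ be a compact subset of the complex Zariski closure of $Z$. There is $C$ such that $\|f\|_K\le C^d\|f\|_B$ for all $d$ and all polynomials $f$ of degree at most $d$.*

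A diagonal form $\langle a_1,\dots,a_r\rangle$ with nonzero entries in a real field is *weakly isotropic* if $\sum a_is_i=0$ for some s.o.s. $s_i$, not all zero. Its *residue forms* for a valuation are obtained as follows. Group the entries by their value modulo twice the value group. Turn each group into units, dividing by one of its entries and by squares, and take residues.

**Theorem 2.3** (Bröcker–Prestel [7, 14]; see [15, Chapter 3]). *Suppose that a form over a real field is not weakly isotropic. Then it is definite for some ordering, or there is a nontrivial valuation with real residue field for which none of its residue forms is weakly isotropic.*

We now put the system in normal crossing form. Let $(q_0,q_1,\dots,q_\eta):=(1,p,g)$, let $\delta\ge1$ be an integer bounding their degrees, and set
$$\omega:=\prod_{l=1}^n(1+x_l^2)^{-1},\qquad h_i:=\omega^{2\delta}q_i .$$
The functions $\omega$, $\omega x_l$ and $h_i$ are regular on $\mathbb T^n:=\mathbb P^1(\mathbb R)^n$. A *resolution* is a compact nonsingular real algebraic set $M$, obtained from $\mathbb T^n$ by blow-ups with smooth centers, together with a finite set $\mathcal E$ of nonsingular irreducible hypersurfaces, called *divisors*, such that:

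- at each $z\in M$, the divisors $E\ni z$ have local equations $u_E$ that are part of a regular system of parameters, and $h_i$ is a unit times $\prod_{E\ni z}u_E^{a_{iE}}$;
- every nonempty intersection of divisors is irreducible.

Hironaka's theorem [8] gives the first property. The second is obtained by then blowing up the components of the intersections in order of increasing dimension.

The *strata* are $M$ and the nonempty intersections of divisors. For a stratum $Z$, let $T_Z$ be the set of divisors that do not contain $Z$. Let $Z^\circ$ be the dense open part of $Z$ outside these divisors.

Let $N_E$ be the sum of the squares of generators of the ideal of $E$ in the ring of regular functions, scaled so that $N_E<1$. Locally it is $u_E^2$ times a positive unit. Put $N_T:=\prod_{E\in T}N_E$ and
$$h_{ij}:=h_ih_j\prod_{E}N_E^{-\lfloor(a_{iE}+a_{jE})/2\rfloor},\qquad S_{ij}:=\{E\mid a_{iE}+a_{jE}\text{ is odd}\}.$$
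The function $h_{ij}$ is regular on $M$ and has the sign of $h_ih_j$ off the divisors. It vanishes exactly on the divisors in $S_{ij}$, to first order. In particular $h_{ii}>0$. Comparing orders and signs gives
$$h_{ij}h_{il}=e_{ijl}\,N_{S_{ij}\cap S_{il}}\,h_{jl},\qquad e_{ijl}\text{ regular and positive on }M. \tag{3}$$

Take the coordinates of an affine embedding of $M$, the functions $\omega,\omega x_l,h_{ij},e_{ijl}$, and the generators used in the $N_E$. Scale them so that the sum of their squares is less than $1$. A positive regular function is a sum of squares of regular functions [6], so this list extends to a list $y=(y_1,\dots,y_{n'})$ with $\|y\|^2=1$. From now on, $M$ is the algebraic subset of the unit sphere with coordinate ring $\mathcal A:=\mathbb R[y]$.

We write $f\preceq f'$ if $f'-f$ is an s.o.s. in $\mathcal A$. By Theorem 2.1(i), every element of $\mathcal A$ that is positive on $M$ is an s.o.s. For example, $N_E\preceq1$, and (3) gives $h_{ij}^2\succeq cN_{S_{ij}}$.

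Finally, the fibers of a blow-up with smooth center are projective spaces. Hence a homomorphism from $\mathbb R[x]$ to a real field $\mathbb K$ has a *lift*. This is a homomorphism $\varphi:\mathcal A\to\mathbb K$ that sends each $h_i$ to the image of $\omega^{2\delta}q_i$.

## 3 The exponent of a system

For a stratum $Z$, write $i\sim_Zj$ if $a_{iE}\equiv a_{jE}\pmod2$ for all $E\supseteq Z$. Equivalently, $h_{ij}$ has no zero on $Z^\circ$. A *pair* $(Z,I)$ consists of a stratum and a nonempty set of mutually $\sim_Z$-equivalent indices.

**Definition 3.1.** *A pair $(Z,I)$ is*

- *$0$-consistent if some $z\in Z$ satisfies $h_{ij}(z)>0$ for all $i,j\in I$;*
- *$1$-consistent if some $z\in Z$ satisfies $h_{ij}(z)\ge0$ for all $i,j\in I$;*
- *$k$-consistent, for $k\ge2$, if there is a stratum $Y\subseteq Z$ such that $(Y,J)$ is $(k-2)$-consistent for every class $J$ of $\sim_Y$ in $I$.*

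*The height of the pair is the least such $k$, or $\infty$ if there is none.*

The finitely many points $z$ reached by unwinding the definition are called *witnesses*. A $1$-consistent pair is $2$-consistent, as one sees by choosing $Y$ with $z\in Y^\circ$. By induction, $k$-consistency implies $(k+1)$-consistency. By (3), for $0$-consistency it suffices that $h_{ij}(z)>0$ for one $i\in I$ and all $j\in I$.

**Definition 3.2.** *Let $I_Z$ be the set of indices $i$ such that $h_i$ does not vanish identically on $Z$. The exponent $\kappa$ is the least height of $(Z,I_Z)$ over the strata $Z$ with $\{0,\dots,m\}\subseteq I_Z$.*

**Lemma 3.1.** *Either $\kappa=\infty$ or $1\le\kappa\le2n-2$.*

*Proof.* If $\kappa=0$, move the witness into $Z^\circ$. There $h_0>0$, so the witness lies over a point $x\in\mathbb R^n$. We have $q_i(x)>0$ for $i\in I_Z$ and $q_i(x)=0$ otherwise, against (2).

Let us show that a finite height is at most $[2\dim Z-2]_+$. If it is positive, some stratum $Y\subsetneq Z$ has only classes of finite height. This settles $\dim Z=0$.

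If $\dim Z=1$, then $Y$ is a point $z$, and $I$ splits into at most two classes, each of height $0$. Fix $i\in I$. For $j$ in the class of $i$ we have $h_{ij}(z)>0$. For $j$ in the other class, $h_{ij}|_Z$ has a simple zero at $z$, and by (3) these functions have a common sign near $z$. So all $h_{ij}$ are positive on one side of $z$, and the height is $0$.

If $\dim Z\ge2$, induction bounds the height by $2+[2\dim Y-2]_+\le2\dim Z-2$. □

Our main result is the following. It shows in particular that $\kappa$ does not depend on the resolution.

**Theorem 3.1.** *Assume (2).*

*(i) If $\kappa<\infty$, then for all small $\varepsilon>0$,*
$$c\,(\log(1/\varepsilon))^{1/\kappa}\le D(\varepsilon)\le C\,(\log(1/\varepsilon))^{1/\kappa}.$$
*The lower bound holds even if the multipliers may be arbitrary nonnegative polynomials.*

*(ii) The following are equivalent: $\kappa=\infty$; $D$ is bounded; $-(p_1\cdots p_m)^{2b}\in Q(p,g)$ for some integer $b\ge0$.*

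The last condition says that Stengle's certificate can be written without products of constraints.

## 4 A lower bound on the degree

The terms of a certificate have prescribed signs and add up to zero. We show that consistency forbids this at low degree.

Let $P\subset M$ be a finite set containing the witnesses under consideration. There is $\chi\in\mathcal A$, nonzero on $P$, such that the following holds in $\mathcal B:=\mathcal A[1/\chi]$. Each divisor has an equation $u_E$, we have $h_i=e_i\prod_Eu_E^{a_{iE}}$ with $e_i$ invertible, and there are derivations $\partial_E$ with
$$\partial_Eu_E\in1+u_E\mathcal B,\qquad\partial_Eu_{E'}\in u_{E'}\mathcal B\quad(E'\ne E). \tag{4}$$
Indeed, the semilocal ring at $P$ is regular, hence factorial. The derivations exist at each point of $P$ by the normal crossing property, and they are patched by a partition of unity in that ring. Clearing denominators gives $\chi$.

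Regard $U:=\{z\in M\mid\chi(z)\ne0\}$ as an algebraic set with coordinates $(y,1/\chi)$. Let $\mathcal B_d$ consist of the polynomials of degree at most $d$ in these coordinates. For $z\in U$ put
$$\sigma_i(z):=\operatorname{sign}\Big(e_i(z)\prod_{E\not\ni z}u_E(z)^{a_{iE}}\Big).$$
Then $\sigma_i=\operatorname{sign}h_i$ where $h_i\neq0$, and $\sigma_i\sigma_j=\operatorname{sign}h_{ij}$ where $h_{ij}\ne0$. For $F=(F_j)_{j\in I}$ and compact $K\subset U$, define
$$\Delta_F(z):=\Big|\sum_{j\in I}F_j(z)\Big|+\sum_{j\in I}[-\sigma_j(z)F_j(z)]_+,$$
$$Z(K,\Lambda):=\{z\in Z\cap K\mid |u_E(z)|\ge e^{-\Lambda}\ \ \forall E\in T_Z\}.$$
Note that
$$\sum_{j\in I}|F_j(z)|\le2\Delta_F(z)\quad\text{if the }\sigma_j(z),\ j\in I,\text{ are all equal.} \tag{5}$$

**Proposition 4.1.** *Let $(Z,I)$ be $k$-consistent with witnesses in $P$, and let $K\subset U$ be a compact neighborhood of $P$. There is $C$ such that, for all $d\ge1$ and $F\in\mathcal B_d^I$,*
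$$\max_{Z(K,Cd^k)}\Delta_F\ \ge\ e^{-Cd^{k+1}}\|F\|_{Z\cap K}.$$

*Proof.* We use induction on $k$. If $k=0$, then (5) holds on a compact subset of $Z^\circ\cap K$ with nonempty interior in $Z$, and Theorem 2.2 concludes.

If $k=1$, choose $Y$ so that the witness lies in $Y^\circ$. Let $B\subset Y^\circ\cap\operatorname{int}K$ be a compact neighborhood of the witness in $Y$, on which $\sigma_i=\sigma_j$ whenever $i,j\in I$ and $i\sim_Yj$. If $k\ge2$, take $Y$ from Definition 3.1, choose a compact neighborhood $K'\subset\operatorname{int}K$ of $P$, and put $B:=Y\cap K'$.

The case $Y=Z$ follows by induction. So let $E_1,\dots,E_\ell$, with $\ell\ge1$, be the divisors that contain $Y$ but not $Z$. Normalize $\|F\|_{Z\cap K}=1$.

*Step 1: expansion around $Y$.* Fix a small $\rho>0$. Starting at $y\in B$, follow the flows of $\rho\partial_{E_1},\dots,\rho\partial_{E_\ell}$ for times $\zeta_1,\dots,\zeta_\ell$, and call the endpoint $\Theta(y,\zeta)$. This map is bounded and holomorphic in $\zeta$ near the closed unit polydisc. For real $\zeta$ it takes values in $Z\cap K$, by (4). Hence all its values lie in the complex Zariski closure of $Z\cap U$.

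For real $\zeta$, (4) also shows that the quotients
$$u_{E_l}(\Theta)/\zeta_l,\qquad u_E(\Theta)/u_E(y)\ \ (E\in T_Y),\qquad e_i(\Theta)/e_i(y) \tag{6}$$
lie between two positive constants wherever they are defined. By the inverse function theorem, $\Theta(B\times[-\frac12,\frac12]^\ell)$ has nonempty interior in $Z$. Write
$$F(\Theta(y,\zeta))=\sum_{\beta\in\mathbb N^\ell}G_\beta(y)\zeta^\beta,\qquad G_\beta=\frac{\rho^{|\beta|}}{\beta!}\partial_{E_1}^{\beta_1}\cdots\partial_{E_\ell}^{\beta_\ell}F\in\mathcal B^I_{d+C|\beta|}.$$
Theorem 2.2 and Cauchy's inequalities give $\|G_\beta\|_B\le C^d$ and $\sum_\beta2^{-|\beta|}\|G_\beta\|_B\ge C^{-d}$. Therefore $\|G_\beta\|_B\ge C^{-d}$ for some $\beta$ with $|\beta|\le Cd$.

*Step 2: a dominant term.* For $\Lambda\ge1$ and $\xi\in[\Lambda,4\Lambda]^\ell$, let
$$\Phi(\xi):=\max_\beta\big(\log\|G_\beta\|_B-\beta\cdot\xi\big).$$
By Step 1, $\Phi\ge-Cd\Lambda$, and every maximizer satisfies $|\beta|\le C_1d$, with $C_1\ge1$ independent of $\Lambda$. On a line parallel to an axis, $\Phi$ is convex and piecewise affine with integer slopes in $[-C_1d,0]$. It thus has at most $C_1d$ breakpoints there.

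Put $\Gamma:=C_*d^{k-1}$ and $\Lambda:=4\ell C_1d\,\Gamma$, where $C_*\ge1$ will be chosen last. In each coordinate direction, the points of $[2\Lambda,3\Lambda]^\ell$ within distance $\Gamma$ of a breakpoint have relative volume at most $1/(2\ell)$. So there is $\xi$ in this cube such that $\Phi$ is affine on all $\ell$ coordinate segments with center $\xi$ and half-length $\Gamma$.

Let $\beta$ be a maximizer at $\xi$. Its affine function is at most $\Phi$ and equals $\Phi$ at $\xi$, so it equals $\Phi$ on these segments. Evaluating at their endpoints gives
$$\log\|G_\gamma\|_B-\gamma\cdot\xi\le\Phi(\xi)-\Gamma\|\gamma-\beta\|_\infty\qquad\text{for all }\gamma.$$
Let $G:=G_\beta/\|G_\beta\|_B$. It has degree at most $Cd$, and we denote its components by $G^j$. Put $a_j:=(a_{jE_1},\dots,a_{jE_\ell})$. For $y\in B\cap Y^\circ$ and $\tau\in\{\pm1\}^\ell$, the point $z:=\Theta(y,(\tau_le^{-\xi_l})_l)$ satisfies
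$$\big\|e^{-\Phi(\xi)}F(z)-\tau^\beta G(y)\big\|_\infty\le Ce^{-\Gamma},\qquad\sigma_j(z)=\tau^{a_j}\sigma_j(y). \tag{7}$$

*Step 3: separating the classes.* If $k=1$, put $S:=B$. If $k\ge2$, put $S:=Y(K',C_2d^{k-2})$. We choose $C_2$ so that $S$ contains a fixed nonempty open subset of $Y$. By induction, we may also assume that
$$\max_S\Delta_{G^J}\ge e^{-C_2d^{k-1}}\|G^J\|_B$$
for each class $J$ of $\sim_Y$ in $I$, where $G^J:=(G^j)_{j\in J}$.

We claim that $\Delta_F(z)\ge e^{\Phi(\xi)-\Gamma}$ for some $y\in S$ and some $\tau$. This will finish the proof, because $z\in Z(K,O(d^k))$ by (6), and $\Phi(\xi)-\Gamma\ge-O(d^{k+1})$.

If the claim fails, (7) gives, for all $y\in S$ and all $\tau$,
$$\Big|\sum_jG^j(y)\Big|\le Ce^{-\Gamma},\qquad\tau^{a_j+\beta}\sigma_j(y)G^j(y)\ge-Ce^{-\Gamma}.$$
The set $J:=\{j\in I\mid a_j\equiv\beta\bmod2\}$ is empty or is a class of $\sim_Y$. For $j\notin J$, the factor $\tau^{a_j+\beta}$ takes both signs, so $\|G^j\|_S\le Ce^{-\Gamma}$. Hence also $\Delta_{G^J}\le Ce^{-\Gamma}$ on $S$.

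If $k=1$, then (5) gives $1=\|G\|_B\le Ce^{-\Gamma}$. If $k\ge2$, then Theorem 2.2 and the choice of $C_2$ give
$$1=\|G\|_B\le C^de^{-\Gamma}+Ce^{C_2d^{k-1}-\Gamma}.$$
The constants here do not depend on $C_*$, so both inequalities are false for large $C_*$. □

*Proof of the lower bound in Theorem 3.1(i).* Let $(Z,I_Z)$ attain $\kappa$. Consider a certificate with nonnegative multipliers $s_i$ of degree at most $2d$, where $d\ge1$. The functions
$$F_0:=\omega^{2d}(1+s_0)h_0,\qquad F_i:=\omega^{2d}s_i(h_i-\varepsilon h_0)\ \ (1\le i\le m),\qquad F_i:=\omega^{2d}s_ih_i\ \ (i>m)$$
lie in $\mathcal B_{Cd}$ and add up to zero. Those with $i\notin I_Z$ vanish on $Z$, and $F_0>0$ on $Z^\circ$.

On the test set of Proposition 4.1 we have $|h_i|\ge e^{-C'd^\kappa}$ for $i\in I_Z$, and $h_0\le1$. If $\varepsilon<e^{-C'd^\kappa}$, then $\Delta_F=0$ on that set for $F=(F_i)_{i\in I_Z}$, which contradicts the proposition. Thus $\log(1/\varepsilon)\le C'd^\kappa$. □

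## 5 An upper bound on the degree

Let $k\ge1$. Suppose that $\log(1/\varepsilon)=o(D(\varepsilon)^k)$ along some sequence $\varepsilon\to0$. We will prove that $\kappa\le k-1$. With $k=\kappa$, this gives the upper bound in Theorem 3.1(i).

Choose multiples $t$ of $4$, depending on $\varepsilon$, such that
$$t=o(D(\varepsilon)),\qquad\log(1/\varepsilon)=o(t^k).$$
All asymptotic statements refer to this sequence, and we pass to subsequences freely.

A *state* on $\mathbb R[x]$ or on $\mathcal A$ is a sequence of linear functionals $\mu$ with $\mu(1)=1$ and $\mu(f^2)\ge0$. An element $w$ is *positive for $\mu$* if $\mu(wf^2)\ge0$. The functionals need only be defined, and these inequalities need only hold, up to some degree $d'$ with $d'/t\to\infty$. So any expression of degree $O(t)$ can eventually be evaluated. All the relations $\preceq$ below hold in degree $O(t)$.

If $w$ is positive for $\mu$, we have the Cauchy–Schwarz inequality $\mu(wff')^2\le\mu(wf^2)\mu(wf'^2)$. If also $\mu(w)>0$, then
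$$\mu^w(f):=\mu(wf)/\mu(w)$$
is a state. When $w$ is an s.o.s., this reweighting preserves positive elements. In that case $\mu(w^a)$ is also log-convex in $a$, so $\mu(w^a)^{1/a}$ is nondecreasing.

**Lemma 5.1.** *There is a state on $\mathcal A$ for which $h_i-c\varepsilon$ $(0\le i\le m)$ and $h_i$ $(i>m)$ are positive.*

*Proof.* Let $d:=D(\varepsilon)-1$. By the archimedean property and telescoping, there is $d_0$ such that $Q_{d_0+|\alpha|}(g)$ contains $R^{|\alpha|}-x^{2\alpha}$, and hence $1+R^{|\alpha|}\pm2x^\alpha$, for all $\alpha$. So, within the polynomials of degree at most $d-d_0$, the cone $Q_d(p-\varepsilon,g)$ has $1$ in its interior and omits $-1$. Separation gives a state on $\mathbb R[x]$ for which the $p_i-\varepsilon$ and $g_j$ are positive.

Call an ideal *null* if, along a subsequence, some state with this property vanishes on the squares of a finite generating set. Take a maximal null ideal $\mathfrak a$, with its state $\mu$. By Cauchy–Schwarz and division by a Gröbner basis for a graded order, $\mu$ vanishes on $\mathfrak a$ up to a degree $d'$ with $d'/t\to\infty$.

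If $f\notin\mathfrak a$, maximality gives $\mu(f^2)>0$ eventually. If moreover $ff'\in\mathfrak a$, then $\mu^{f^2}$ shows that $\mathfrak a+(f')$ is null, so $f'\in\mathfrak a$. Thus $\mathfrak a$ is prime. An s.o.s. can belong to $\mathfrak a$ only if each of its terms does, so the fraction field $\mathbb K$ of $\mathbb R[x]/\mathfrak a$ is real.

Let $\varphi:\mathcal A\to\mathbb K$ be a lift. Let $f_0\notin\mathfrak a$ be a common denominator of the $\varphi(y_l)$ that is divisible by $\omega^{-1}$. Choose $e$ with $e/t\to\infty$ and $e=o(d')$. For $f\in\mathcal A$ of degree at most $e$, set
$$\mu'(f):=\mu(f_0^{2e}\varphi(f))/\mu(f_0^{2e}).$$
This is a state on $\mathcal A$ for which $h_i-\varepsilon h_0$ $(1\le i\le m)$ and $h_i$ $(i>m)$ are positive. So is $h_0-c=\omega^{2\delta}(1-c\,\omega^{-2\delta})$, because the last factor belongs to $Q(g)$ for small $c$. The lemma follows. □

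Call $T\subseteq\mathcal E$ *$k$-visible* for $\mu$ if $\mu(N_T^t)\ge e^{-o(t^{k+1})}$. We always pass to a subsequence on which every $t^{-k-1}\log\mu(N_T^t)$ has a limit in $[-\infty,0]$. We say that $\mu$ is *$k$-attached* to a stratum $Z$ if $T_Z$ is $k$-visible and
$$\mu(N_E^t)\le e^{-ct^{k+1}}\qquad\text{for all }E\supseteq Z. \tag{8}$$
Note that (8) implies $\mu(N_E)\le e^{-ct^k}$.

**Lemma 5.2.** *If $T$ is a maximal $k$-visible set, then $Z:=\bigcap_{E\notin T}E$ is a stratum and $\mu^{N_T^t}$ is $k$-attached to it.*

*Proof.* The new state satisfies (8) for $E\notin T$, by maximality. The set $T$ stays visible, since $\mu(N_T^{2t})\ge\mu(N_T^t)^2$. If $Z$ were empty, we would have $\sum_{E\notin T}N_E\succeq c$, which contradicts (8). Finally, $T=T_Z$ by the normal crossing property. □

The next lemma uses reweighting to limit the fluctuations of finitely many functions.

**Lemma 5.3.** *Let $\mu$ be $k$-attached to $Z$. Let $f_1,\dots,f_r\in\mathcal A$ be fixed elements with $f_l^2\succeq cN_{T_Z}^b$ for some integer $b\ge1$. There are integers $\alpha_l\in[t/4,3t/4]$ and numbers $\rho_l=e^{o(t^k)}$ such that $\mu':=\mu^{f^{2\alpha}}$ satisfies (8) and, with $X_l:=f_l/\rho_l$,*
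$$\mu'(X^{2\gamma})\le e^{o(t^{k-1})}\qquad\text{for each fixed }\gamma\in\mathbb Z^r. \tag{9}$$

Negative powers of $X_l$ are absorbed by the weight $f^{2\alpha}$. They may therefore be used in positivity statements and in Cauchy–Schwarz.

*Proof.* For $\alpha\in\{0,\dots,t\}^r$ we have $c^tN_{T_Z}^{rbt}\preceq f^{2\alpha}\preceq C^t$. Hence $\psi(\alpha):=\log\mu(f^{2\alpha})$ satisfies $|\psi|\le\theta t^{k+1}$, with $0<\theta\to0$.

Put $\lambda:=32\theta t^{k-1}$ and $\alpha^0:=(t/2,\dots,t/2)$. Let $\alpha$ maximize $\psi(\alpha)-\lambda\|\alpha-\alpha^0\|^2$. Comparison with $\alpha^0$ gives $\|\alpha-\alpha^0\|\le t/4$. Comparison with $\alpha+\gamma$ gives
$$\psi(\alpha+\gamma)-\psi(\alpha)\le2\lambda(\alpha-\alpha^0)\cdot\gamma+\lambda\|\gamma\|^2 .$$
This is (9) with $\log\rho_l:=\lambda(\alpha_l-t/2)$. Also $\mu'(N_E^t)\le C^te^{\theta t^{k+1}}\mu(N_E^t)$, which gives (8). □

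**Proposition 5.1.** *Let $(Z,I)$ be a pair, $i\in I$ and $k\ge1$. Suppose that a state $\mu$ is $k$-attached to $Z$ and that every $h_{ij}$, $j\in I$, is positive for $\mu$. Then $(Z,I)$ is $(k-1)$-consistent.*

*Proof.* We use induction on $k$. Recall that $h_{ij}^2\succeq cN_{T_Z}$ for $j\in I$.

(i) *The case $k=1$.* Suppose that the $h_{ij}$ are nowhere simultaneously positive on $Z$. Write $H_J:=\prod_{j\in J}h_{ij}$. By Theorem 2.1(ii), some element
$$f=H_I^{2b}+\sum_{J\subseteq I}s_JH_J$$
is an $\mathcal A$-linear combination of the chosen generators of the divisors $E\supseteq Z$. For small $c$, the function $1-c\sum_{J\ne\emptyset}H_J$ is positive on $M$. Add $cH_I^{2b}$ to each $s_J$ with $J\neq\emptyset$, and compensate in the term $J=\emptyset$. This gives $f=\sum_Js_J'H_J$ with $s'_J\succeq cH_I^{2b}$ for all $J$.

Apply Lemma 5.3 to the list of all $h_{ij}$ and $s_J'$. Each member of this list is positive for $\mu'$. By (9), the moments $\mu'(X^\gamma)$ are bounded. Along a subsequence, they define a limit functional $\mathcal L$ on Laurent polynomials, which is nonnegative on squares.

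Again by (9), $\mathcal L((X_l-X_l^{-1})^2)\le0$. So $\mathcal L$ vanishes on the multiples of $X_l^2-1$, and
$$0\le\mathcal L\big(X_l(1-X_l)^2\big)=-\mathcal L\big((1-X_l)^2\big).$$
Thus $\mathcal L$ vanishes on the multiples of $X_l-1$, and $\mu'(X^\gamma)\to1$ for every $\gamma$. It follows that $\mu'(s_J'H_J)\ge e^{-o(t)}$ for all $J$, so $\mu'(f)\ge e^{-o(t)}$. But Cauchy–Schwarz and (8) give
$$|\mu'(f)|\le C\sum_{E\supseteq Z}\mu'(N_E)^{1/2}\le Ce^{-ct},$$
a contradiction.

(ii) *Comparison of states for $k\ge2$.* Apply Lemma 5.3 to the $h_{ij}$, $j\in I$. Since $X_j$ is positive for $\mu'$, we have $1\le\mu'(X_j)\mu'(X_j^{-1})$. With (9), this gives $\mu'(X_j^{\pm1})=e^{o(t^{k-1})}$.

Let $\mu_j:=(\mu')^{X_j}$. By (3), $h_{ij}h_{jl}$ is $h_{il}$ times an s.o.s. Hence every $h_{jl}$, $l\in I$, is positive for $\mu_j$. If $0\preceq W\preceq1$, then $W^2\preceq W$, and Cauchy–Schwarz gives
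$$\mu'(X_jW)^2\le\mu'(X_j^2)\,\mu'(W),\qquad\mu'(W)^2\le\mu'(X_j^{-1})\,\mu'(X_jW).$$
Therefore
$$\mu_j(W)^2\le e^{o(t^{k-1})}\mu'(W),\qquad\mu'(W)^2\le e^{o(t^{k-1})}\mu_j(W). \tag{10}$$
In particular, every $\mu_j$ satisfies (8).

(iii) *The case $k=2$.* For a unit vector $z\in\mathbb R^{n'}$, put $W_z:=\|y+z\|^2/4$, so that $1-W_z=\|y-z\|^2/4$. By rotation invariance, the average of $W_z^t$ over $z$ is a constant element of $\mathcal A$. The cap $\|z-y\|\le1/t$ shows that this constant is at least $ct^{-n'}$. So we can choose $z$, depending on $t$, with $\mu'(W_z^t)\ge ct^{-n'}$. We may assume that $z\to\bar z$.

By (10), $\mu_j(W_z^t)\ge e^{-o(t)}$ for all $j\in I$. The states $\tilde\mu_j:=\mu_j^{W_z^t}$ therefore still satisfy (8). Moreover,
$$\tilde\mu_j(W_z)\ge\mu_j(W_z^t)^{1/t}\to1 .$$
Hence $\tilde\mu_j(\|y-\bar z\|^2)\to0$. By Cauchy–Schwarz, $\tilde\mu_j(f(y))\to f(\bar z)$ for each fixed polynomial $f$. Apply this to the equations of $M$, to $N_E$ for $E\supseteq Z$, and to $h_{jl}$. We get $\bar z\in Z$ and $h_{jl}(\bar z)\ge0$ for all $j,l\in I$, as required.

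(iv) *The case $k\ge3$.* By (10), the states $\mu'$ and $\mu_j$ have the same $(k-2)$-visible sets. Let $T$ be a maximal one. By (8), it contains no divisor $E\supseteq Z$. By Lemma 5.2, all the states $\mu_j^{N_T^t}$ are $(k-2)$-attached to the same stratum $Y\subseteq Z$.

Let $J$ be a class of $\sim_Y$ in $I$, and pick $j\in J$. The induction hypothesis, applied to $\mu_j^{N_T^t}$, shows that $(Y,J)$ is $(k-3)$-consistent. So $(Z,I)$ is $(k-1)$-consistent. □

*Proof of the upper bound in Theorem 3.1(i).* Take $\mu$ from Lemma 5.1. The identity
$$f^2-a^2=(f-a)^2+2a(f-a) \tag{11}$$
shows that $h_i^2-c^2\varepsilon^2$ is positive for $i\le m$. Hence $\mu((h_0\cdots h_m)^2)\ge(c\varepsilon)^{2m+2}$.

Let $T_0$ be the set of divisors on which $h_0\cdots h_m$ vanishes identically. Since $(h_0\cdots h_m)^2\preceq CN_{T_0}$, we get
$$\mu(N_{T_0}^t)\ge\mu(N_{T_0})^t\ge e^{-o(t^{k+1})}.$$
Choose a maximal $k$-visible set $T\supseteq T_0$, and let $Z$ be the stratum of Lemma 5.2. Then $\{0,\dots,m\}\subseteq I_Z$. For $j\in I_Z$, only divisors in $T$ occur in the definition of $h_{0j}$. So $N_T^th_{0j}$ is $h_j$ times an s.o.s., and $h_{0j}$ is positive for $\mu^{N_T^t}$. Proposition 5.1 now gives $\kappa\le k-1$. □

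It remains to treat the bounded case.

*Proof of Theorem 3.1(ii).* Put $\bar p:=p_1\cdots p_m$, and suppose that $-\bar p^{2b}\in Q(p,g)$. By (11) and telescoping, both $-\bar p^{2b}$ and $\bar p^{2b}-\varepsilon^{2bm}$ belong to $Q_d(p-\varepsilon,g)$, with $d$ independent of $\varepsilon$. So $D$ is bounded. If $D$ is bounded, then $\kappa=\infty$ by part (i).

Now suppose that no such $b$ exists. Then $-1$ is not in the quadratic module generated by $p,g$ in $\mathbb R[x,1/\bar p]$. The same is therefore true in the residue field $\mathbb K$ of some prime ideal of this ring [15, Section 5.1]. So $\mathbb K$ is real, and the nonzero images of the $q_i$ give a form that is not weakly isotropic.

For any $\mathbb R$-algebra homomorphism $\varphi$ from $\mathcal A$ to a real field, let $Z_\varphi$ be the intersection of the divisors with $\varphi(N_E)=0$. Given an ordering of the field, Tarski's principle yields $z\in M$ at which the $N_E,h_i,h_{ij}$ have the same signs as their images. Thus $Z_\varphi$ is a stratum and $z\in Z_\varphi^\circ$. Moreover, $i\in I_{Z_\varphi}$ exactly when $\varphi(h_i)\ne0$, and $i\sim_{Z_\varphi}j$ exactly when $\varphi(h_{ij})\ne0$.

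*Claim.* Suppose that the field has finite transcendence degree over $\mathbb R$. If $(Z_\varphi,I)$ is a pair, $i\in I$, and $\langle\varphi(h_{ij})\rangle_{j\in I}$ is not weakly isotropic, then the pair has finite height.

We use induction on the transcendence degree. If the form is definite for some ordering, it is positive definite, since $h_{ii}$ is an s.o.s. The point $z$ then shows that the height is $0$.

Otherwise, take the valuation of Theorem 2.3. Its residue field is real, so its ring contains $\mathbb R$ and the $\varphi(y_l)$, whose squares add up to $1$. Let $\bar\varphi$ be the resulting map to the residue field, which has smaller transcendence degree. Put $Y:=Z_{\bar\varphi}\subseteq Z_\varphi$.

Let $J$ be a class of $\sim_Y$ in $I$, and let $j\in J$. For $l\in J$, the element $\varphi(h_{jl})$ is a unit. By (3), it differs from $\varphi(h_{il})/\varphi(h_{ij})$ by a nonzero s.o.s. factor. Such a factor is a square times a unit whose residue is an s.o.s. So, up to a common factor and s.o.s. factors, $\langle\bar\varphi(h_{jl})\rangle_{l\in J}$ is a subform of a residue form. It is therefore not weakly isotropic, and $(Y,J)$ has finite height by induction. This proves the claim.

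Apply the claim to a lift $\varphi:\mathcal A\to\mathbb K$, with $i=0$ and $I=I_{Z_\varphi}$. The set $I$ contains $0,\dots,m$, and for $j\in I$ the element $\varphi(h_{0j})$ is the image of $q_j$ times a nonzero s.o.s. We conclude that $\kappa<\infty$. □

## 6 The covering problem

Let $V=\{g\ge0\}$ be nonempty, with $Q(g)$ archimedean. For centers $\mathbf c=(c_1,\dots,c_m)$, put
$$r(\mathbf c):=\max_{x\in V}\min_i\|x-c_i\|^2,\qquad r^\star:=\min_{\mathbf c}r(\mathbf c).$$
Let $r_d(\mathbf c)$ be the infimum of the $r$ for which (1) holds with $\deg s_i\le2d$. Then $r_d=\inf_{\mathbf c}r_d(\mathbf c)$ is the value of model (28) of [4]. The polynomials $p_i:=\|x-c_i\|^2-r(\mathbf c)$ satisfy (2), and we denote the exponent of this system by $\kappa(\mathbf c)$. For $k=\infty$, we read $\exp(-\Theta(d^k))$ as "zero for all large $d$".

**Theorem 6.1.** *Let $V\ne\emptyset$ and let $Q(g)$ be archimedean.*

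*(i) For each fixed $\mathbf c$, we have $r_d(\mathbf c)-r(\mathbf c)=\exp(-\Theta(d^{\kappa(\mathbf c)}))$.*

*(ii) Let $k$ be the largest value of $\kappa$ over the optimal configurations. If there are finitely many such configurations, then $r_d-r^\star=\exp(-\Theta(d^k))$. The upper bound on the error holds without the finiteness assumption.*

*Proof.* We have $r_d(\mathbf c)-r(\mathbf c)=\inf\{\varepsilon>0\mid D(\varepsilon)\le d\}$. So Theorem 3.1 gives (i), and the upper bound in (ii) follows.

Suppose that the optimal set is finite and $k<\infty$. The set $\{\mathbf c\mid r(\mathbf c)\le r^\star+\varepsilon_0\}$ is compact for small $\varepsilon_0$. Otherwise, some centers would escape to infinity along a minimizing sequence. The limits of the others would give an optimal covering with a spare ball, and hence infinitely many optimal configurations.

Let (1) hold at level $d$ with centers $\mathbf c$ and $r=r^\star+\varepsilon$, where $\varepsilon\le\varepsilon_0$. Then $r(\mathbf c)\le r^\star+\varepsilon$. By the Łojasiewicz inequality [6], $\mathbf c$ is within $C\varepsilon^\theta$ of an optimal $\mathbf c^\star$, for a fixed $\theta\in(0,1]$. The difference
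$$\big(\|x-c_i\|^2-r^\star-\varepsilon\big)-\big(\|x-c_i^\star\|^2-r^\star-C'\varepsilon^\theta\big)$$
is $C'\varepsilon^\theta$ plus an affine function with coefficients $O(\varepsilon^\theta)$. For suitable constants $C'$ and $d_0$, it belongs to $Q_{d_0}(g)$. Substituting in (1) gives $r_{d+d_0}(\mathbf c^\star)-r^\star\le C'\varepsilon^\theta$. Part (i), applied to the finitely many $\mathbf c^\star$, yields $\varepsilon\ge e^{-Cd^k}$. □

The choice $m=1$ and $p_1=f^\star-f$ in Theorem 3.1 gives the same conclusion for polynomial optimization.

**Corollary 6.1.** *Let $V\neq\emptyset$, let $Q(g)$ be archimedean, and let $f\in\mathbb R[x]$. Put $f^\star:=\min_Vf$ and $f_d:=\sup\{\lambda\mid-1\in Q_d(\lambda-f,g)\}$. Then either $f_d=f^\star$ for all large $d$, or $f^\star-f_d=\exp(-\Theta(d^k))$ for an integer $1\le k\le2n-2$.*

## 7 Examples

The test problem of [4] covers the unit disk by three disks, with $r^\star=3/4$. It belongs to the finite case. Let $\|c_i\|=1/2$ and $c_1+c_2+c_3=0$. Expanding, one finds
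$$\sum_{i=1}^3\|x+2c_i\|^2\big(\|x-c_i\|^2-\tfrac34-\varepsilon\big)+3\big(\|x\|^2+\tfrac12\big)\big(1-\|x\|^2\big)+3\varepsilon\|x\|^2=-3\varepsilon .$$
Thus $r_1=r^\star$, and the gaps in Table 1 of [4] are not caused by the degree. For other sets, every rate allowed by Theorem 6.1 appears.

**Theorem 7.1.** *Let $n\ge2$ and $1\le k\le2n-2$. There are polynomials $g$ in $n$ variables, with $Q(g)$ archimedean and $V$ having nonempty interior, such that the model with $m=1$ satisfies $r_d-r^\star=\exp(-\Theta(d^k))$.*

*Proof.* We first construct a system of exponent $k$ with $m=1$ and $p_1=w$, the last coordinate. Its set $V':=\{g'\ge0\}$ will have nonempty interior and contain a segment of $\{w=0\}$ parallel to the first axis. Note that Definition 3.1 and Proposition 4.1 apply to any tuple of nonzero polynomials.

(i) *The case $k=1$.* Take $g':=(x_1-w,\,-wx_1,\,1-\|x\|^2)$. Then $V'$ is the part of the unit ball where $w\le0\le x_1$. Substitute $x=(u,0,\dots,0,uu')$ in a certificate, and move $-1$ to the other side. Near $(u,u')=0$, and where $|uu'|>\varepsilon$, the five terms are zero or have the signs of
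$$(1,\ uu',\ u,\ -u',\ 1).$$
This tuple is $1$-consistent on $\mathbb T^2$, with the origin as witness. Proposition 4.1 gives $\varepsilon\ge e^{-Cd}$, so $\kappa=1$ by Theorem 3.1.

(ii) *Tuples of prescribed height.* Call a tuple $\phi=(1,\phi_1,\dots,\phi_r)$ in $e$ variables, with $r\ge1$, *good* if $\mathbb T^e$ with suitable divisors is a resolution for it and $\phi_1,\dots,\phi_r$ are simultaneously negative somewhere. Its height is that of the pair formed by $\mathbb T^e$ and all the indices. With the divisors $x_l\in\{0,\infty\}$, the tuple $(1,x_1)$ is good of height $0$ for $e\ge1$. The tuple $(1,x_1,x_2,-x_1x_2)$ is good of height $1$ for $e\ge2$.

Given a good tuple, choose a point $a$ outside the divisors where $\phi_1,\dots,\phi_r$ are negative. Put
$$b:=1+\theta-\prod_{l=1}^e\big(1+(x_l-a_l)^2\big),\qquad B:=\{b\ge0\}.$$
For small $\theta>0$, the set $B$ misses the divisors. Its boundary is nonsingular, and is connected or consists of two points. Also, $b\prod_l(1+x_l^2)^{-1}$ is regular and negative at infinity. With a new variable $w$, the tuple
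$$\phi':=(\phi,\,w,\,wb)$$
is therefore good. Its divisors are the cylinders over the old divisors and over the components of $\partial B$, together with $w=0$ and $w=\infty$.

We claim that the height increases by exactly $2$. Say that two indices *conflict* at $z$ if $h_{ij}(z)<0$. Two indices that conflict throughout a stratum stay in one class on all smaller strata, so they force infinite height.

The entries $1,\phi_1$ conflict over $B$, and the entries $w,wb$ conflict over its complement. So $\phi'$ is not $1$-consistent. The only proper strata on which neither conflict holds throughout are $w=0$ and $w=\infty$. On each of these, the classes are $\{w,wb\}$, of height $0$, and $\phi$. The class $\phi$ keeps its old height, since the new strata in $\partial B$ carry a conflict and miss the old divisors. This proves the claim.

(iii) *The case $k\ge2$.* If $k$ is even, start from height $0$ in $n-k/2\ge1$ variables. If $k$ is odd, start from height $1$ in $n-(k-1)/2\ge2$ variables. Iterating (ii) gives a good tuple $\phi$ of height $k-2$ in $n-1$ variables. Choose $b$ as above, and set
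$$p_1:=w,\qquad g':=(b,\ 1-w^2,\ w\phi_1,\dots,w\phi_r).$$
Then $V'=B\times[-1,0]$. The polynomial $\theta-\sum_l(x_l-a_l)^2-b$ is an s.o.s., so $Q(g')$ is archimedean and (2) holds.

Add the divisors $w=\pm1$ to those of (ii). Now $w,w\phi_1$ conflict over $B$, and $1,b$ conflict over its complement. One of these conflicts holds throughout any stratum $Z$ that does not project onto $\mathbb T^{n-1}$. If $Z$ is eligible in Definition 3.2, the two conflicting indices belong to $I_Z$.

On $w=\pm1$, all four indices lie in one class and belong to $I_Z$. Every point and every smaller stratum carries one of the conflicts, so that class has infinite height. The strata $w=0,\infty$ are not eligible. Thus $\kappa$ is the height of the whole tuple on $\mathbb T^n$, and it must be attained through $w=0$ or $w=\infty$.

On both of these strata, one class is $w\phi$, of height $k-2$. On $w=0$, the other class $\{1,b,1-w^2\}$ has height $0$. Hence $\kappa=k$.

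(iv) *From the half-space to the ball.* Let $\mathbf e_l$ be the coordinate vectors. After a dilation and a translation parallel to $\{w=0\}$, we may assume that $\pm\mathbf e_1\in V'$. Put $\varrho(x):=\|x-\mathbf e_n\|^2$, and consider the involution
$$\iota(x):=\mathbf e_n+\frac{2(x-\mathbf e_n)}{\varrho(x)},\qquad\text{for which}\qquad w\circ\iota=\frac{\|x\|^2-1}{\varrho}.$$
The set $V:=\iota(V')$ lies in the unit ball and contains $\pm\mathbf e_1$. So the unit ball is its unique optimal covering. Let $g$ consist of the polynomials $\varrho^{2\delta}\,(g_j'\circ\iota)$, together with $4-\|x\|^2$ and $\varrho-\varrho_0$, where $0<\varrho_0<\min_V\varrho$. These describe $V$.

Compose a level $d$ certificate for $(w-\varepsilon,g')$ with $\iota$, and clear denominators. This gives
$$-\varrho^{2d+2\delta}\in Q_{Cd}(\|x\|^2-1-\varepsilon\varrho,\ g).$$
Since $C-\varrho$ and $\varrho-\varrho_0$ belong to $Q(g)$, we obtain $-1\in Q_{Cd}(\|x\|^2-1-C\varepsilon,\,g)$.

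The converse transfer is the same. After clearing denominators, the two added constraints are positive on $V'$, and so are $C-\varrho$ and $\varrho-c$. All four therefore belong to $Q(g')$. By Theorem 3.1, the two systems have the same exponent, and Theorem 6.1(ii) completes the proof. □

## 8 Conclusions

Under the archimedean hypothesis, the degree of Putinar's emptiness certificate for a fixed system is governed by one exponent $\kappa\in\{1,\dots,2n-2,\infty\}$. For planar coverings with fixed centers, there are exactly three possibilities: finite convergence, error $e^{-\Theta(d^2)}$, and error $e^{-\Theta(d)}$. The exponent depends on the polynomials that describe $V$, including their signs outside $V$, so the choice of description can change the rate.

We have not estimated the constants, which depend on the resolution. For free centers with infinitely many optimal coverings, we have proved only the upper bound on the error, and the exact rate in that case remains open.
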